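# How much smoothness can random restarts exploit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restarting a local search from random points is the standard way to minimize a non-convex function. The usual guarantees either assume a large region of attraction or are inherited from pure random search, which can need $\varepsilon^{-d/2}$ samples for accuracy $\varepsilon$ in dimension $d$ however smooth the objective is. We prove that $O(\varepsilon^{-d/s})$ restarts are enough for an objective with $s$ derivatives, for every $s\ge2$. The bound covers gradient, proximal and safeguarded Newton-type methods, box constraints, and non-smooth objectives built from smooth pieces. It is non-asymptotic and uniform over the class, except that each objective has a bounded number of exceptional windows $[a^2,a]$ of accuracies. In particular, it holds for every fixed objective once $\varepsilon$ is small. The windows cannot be removed in general, and no stopping rule or other algorithm achieves a better exponent.

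## 1 Introduction

Practitioners who fit a non-convex model usually run a descent method from several random points and keep the best result. Dick, Wong and Dann (2014) asked how many runs this *multistart* method needs. They showed that if the outcomes not yet observed have total probability less than $c$, then the error on a Lipschitz objective in dimension $d$ is $O(c^{1/d})$. Their argument uses only that a local search does not increase the objective, so it applies equally to a search that never moves. This leaves a basic question open: *how many restarts does the descent save?*

For example, take an objective with twenty derivatives in ten dimensions. Pure random search may need $\varepsilon^{-5}$ samples to reach accuracy $\varepsilon$. A method that builds a high-order model of the whole objective needs only $\varepsilon^{-1/2}$ evaluations. Gradient descent builds no model and reads one derivative, and the objective may have infinitely many local minima. One might therefore expect the number of restarts to follow the first bound.

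We show that it follows the second. A descent that starts within distance $r$ of a global minimizer satisfies, after $t$ steps,

$$f(x_t)-f^*\le K\left(r^s+\frac{r^2}{t}\right).\tag{1}$$

This is the familiar rate for convex functions, down to a floor set by the order of smoothness $s$. The minimizer may be degenerate, non-isolated or on the boundary, and the method does not know $s$.

Inequality (1) can fail at some radii $r$. We prove that these lie in a bounded number of intervals $[a^2,a]$, with a bound that does not depend on $f$. It follows that the expected error after $n$ restarts is $O(n^{-s/d})$ for every $C^s$ objective, and decays faster than any power of $n$ for every $C^\infty$ objective.

### 1.1 Problem Formalization

**Objectives.** Let $\mathcal S=[0,1]^d$ and fix a real number $s\ge2$. We minimize $f=h\circ F$ over $\mathcal S$. The outer function $h:\mathbb R^k\to\mathbb R$ is fixed, 1-Lipschitz and *tame*, meaning definable in the real field with exponentiation. Functions assembled from polynomials, maxima, minima, norms, exponentials and logarithms are tame. The choice $h(y)=y$ gives ordinary smooth optimization.

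Let $x^*$ be a global minimizer and $f^*=f(x^*)$. We call $f$ *admissible* if $F$ is continuously differentiable and some polynomial map $P$ of degree less than $s$ satisfies $P(x^*)=F(x^*)$ and

$$\|DF(x)\|\le1,\qquad \|DF(x)-DP(x)\|\le\|x-x^*\|^{s-1}\qquad(x\in\mathcal S).\tag{2}$$

The constant 1 is a normalization. If $h$ and $F$ obey these bounds with $L\ge1$ instead, replace $F$ by $F/L$ and $h$ by $h(L\,\cdot)/L^2$. By Taylor's theorem, every $F$ of Hölder class $C^s$ is then covered.

**Local searches.** Write $\partial h$ for the Clarke subdifferential and $N(x)$ for the normal cone of $\mathcal S$. The *slope* at $x$ is

$$\sigma(x)=\min\{\|DF(x)^\top g+\nu\| : g\in\partial h(F(x)),\ \nu\in N(x)\}.$$

When $h(y)=y$ and $x$ is an interior point, this is $\|\nabla f(x)\|$. Fix $B\ge1$. A sequence $x_0,x_1,\dots$ in $\mathcal S$ with step lengths $\ell_t=\|x_{t+1}-x_t\|$ is a *descent sequence* if, for all $t\ge0$,

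- **(D1)** $f(x_t)-f(x_{t+1})\ge \ell_t^2/B$,
- **(D2)** $\sigma(x_{t+1})\le B(\ell_t+\ell_{t+1})$,
- **(D3)** $\|x_{t+1}-x^*\|\le B\|x_t-x^*\|$.

The first two are variants of the sufficient decrease and relative error conditions of Attouch et al. (2013). The third only excludes a single huge jump, and by itself permits exponential escape from $x^*$. A *descent method* is a local search whose runs are descent sequences. Appendix A.1 verifies the conditions for common methods.

**Restarts.** Starting points are independent and uniform on $\mathcal S$. The *outcome* of a run is $\lim_t f(x_t)$, and a value is *$\varepsilon$-optimal* if it is at most $f^*+\varepsilon$. The *missing mass* is the probability that a fresh run has an outcome not yet observed.

Throughout, a *constant* or a *bounded* quantity depends only on $d$, $s$, $h$ and $B$.

## 2 Overview of Existing Guarantees

Earlier work falls into three groups: analyses of multistart, optimal rates for other algorithms, and the geometry of descent.

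### 2.1 Guarantees for Multistart

**Stopping rules.** Boender and Rinnooy Kan (1987) and Betrò and Schoen (1987) derive Bayesian rules, and Hart (1998) gives asymptotic frequentist ones. Dick et al. (2014) use the Good–Turing estimator to certify a missing mass below $c$, given a bound on the number of local minima. Their rule makes at least order $c^{-2}$ restarts, so their error bound costs order $\varepsilon^{-2d}$ restarts. Colombi et al. (2026) and de Amorim (2026) give recent rules based on unseen probabilities. These rules take the distribution of outcomes as given. We ask what smoothness forces that distribution to be.

**Rates.** If the global minimum attracts a set of volume $\mu$, about $1/\mu$ restarts find it (Danilova et al., 2020), but $\mu$ can be zero for a smooth function. Without such an assumption, the standard bounds are those of pure random search (Zhigljavsky and Žilinskas, 2008). It needs order $\varepsilon^{-d}$ samples on $\|x-x^*\|$ and order $\varepsilon^{-d/2}$ on $\|x-x^*\|^2$. Kontoyiannis and Meyn (2026) analyze restarted Langevin dynamics, assuming that gradient flow converges exponentially from a whole sublevel set.

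### 2.2 Optimal Rates for Smooth Functions

The minimax number of evaluations for a $C^s$ objective has order $\varepsilon^{-d/s}$ (Nemirovski and Yudin, 1983; Novak, 1988). It is attained by minimizing a global approximation of $f$. Rudi et al. (2020) approach this rate with a semidefinite program, assuming isolated, non-degenerate interior minimizers. We know of no published result that gives this exponent, for all $s$, for independent restarts of a local search.

### 2.3 Descent on Tame Functions

Bounded gradient trajectories of tame functions have finite length (Kurdyka, 1998). The length can be bounded by that of a *talweg*, a curve through the points of least slope on the level sets (Bolte et al., 2010; D'Acunto and Kurdyka, 2021). Attouch et al. (2013) and Josz (2023) prove discrete length bounds.

We use these ideas, together with Yomdin's (1983) device of passing from a smooth function to its Taylor polynomial. Proposition 2 below is a uniform variant of the inequality of Bochnak and Łojasiewicz (1971). The levels in Proposition 3 are related to the characteristic exponents of Kurdyka et al. (2000).

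The existing length bounds do not give (1). A smooth function need not be tame. Even for a polynomial, the usual Łojasiewicz argument only keeps a descent within distance $r^\alpha$ of the minimizer, for some possibly small $\alpha>0$. The Taylor remainder at that distance is $r^{\alpha s}$. Our main step is to keep the descent within distance $O(r)$.

## 3 A restart bound for every order of smoothness

The plan is to find boundedly many levels of the objective, each an increasing function of the distance from $x^*$. A descent must pass one of these levels whenever it multiplies its distance by a certain constant. Since the levels rise while the objective falls, it can pass each level only once. We first set up the tools, then describe a restart schedule, and then carry out this plan.

### 3.1 A tame envelope of the objective

The real exponential field is o-minimal (Wilkie, 1996). We use the following facts, of which the first three are in van den Dries (1998, Chapters 3, 6 and 7). For a tame family indexed by a parameter, the objects in (T1)–(T3) can be chosen tame in the parameter, and their number is bounded independently of it.

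- **(T1)** A tame family of nonempty sets has a tame selection.
- **(T2)** The domain of a tame function of one variable splits into finitely many points and open intervals. On each interval the function is $C^1$, and is constant or strictly monotone.
- **(T3)** Given finitely many tame subsets of the $(\rho,v)$-plane, the $\rho$-axis splits into finitely many points and open intervals. Over each interval there are finitely many strictly ordered continuous tame functions of $\rho$. Each graph, and each band between consecutive graphs, is contained in or disjoint from each given set.
- **(T4)** If $y$ is a $C^1$ curve, then at almost every time $(h\circ y)'=\langle g,y'\rangle$ for all $g\in\partial h(y)$ (Davis et al., 2020, Theorem 5.8).

Translate so that $x^*=0$, and measure values from $f^*$, so that $f(x)=h(F(x))-h(F(0))$. For $0<\rho\le1/2$ let

$$\mathcal S_\rho=\{x\in\mathcal S:\|x\|\le\rho\},\qquad X_\rho=\mathcal S_\rho\times\{w\in\mathbb R^k:\|w\|\le\rho^s\}.$$

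We treat the Taylor remainder as a free variable $w$ and define

$$\Phi(x,w)=h(P(x)+w)-h(P(0)),$$

$$\hat\sigma(x,w)=\min\{\|DP(x)^\top g+\nu\|: g\in\partial h(P(x)+w),\ \nu\in N(x)\}.$$

These objects form one tame family, whose parameters are the position of the box and the coefficients of $P$. This is the source of all uniformity below. The function $\hat\sigma$ is lower semicontinuous, because $\partial h$ is bounded and both $\partial h$ and $N$ have closed graphs.

By (2), $\Phi\le3\rho$ on $X_\rho$. For $x\in\mathcal S_\rho$ and $w=F(x)-P(x)$, (2) also gives

$$(x,w)\in X_\rho,\qquad f(x)=\Phi(x,w),\qquad \sigma(x)\ge\hat\sigma(x,w)-\rho^{s-1}.\tag{3}$$

Finally, let $\theta=(x,w)$ be a $C^1$ curve on an open interval, with $x$ in $\mathcal S$. For $\nu\in N(x(u))$, the function $\langle\nu,x(\cdot)\rangle$ is maximal at $u$, so $\langle\nu,x'(u)\rangle=0$. With (T4) and $\|g\|\le1$, this yields

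$$|(\Phi\circ\theta)'|\le\hat\sigma(\theta)\|x'\|+\|w'\|\quad\text{almost everywhere.}\tag{4}$$

### 3.2 Description of the restart schedule

The best balance between the number of runs and their length depends on $s$. The following schedule serves all $s$ at once, in the spirit of the universal strategy of Luby et al. (1993).

> **Algorithm 1: Harmonic restart schedule**
>
> **Parameter:** a budget $W\in\mathbb N$.
>
> **Rule:** For $i=1,\dots,W$, run the descent method for $\lfloor W/i\rfloor$ steps from a fresh uniform point. Return the best point found.

The algorithm takes at most $W(1+\ln W)$ steps. Whenever $nt\le W$, it includes $n$ runs of at least $t$ steps.

### 3.3 Theoretical analysis

One might hope that (1) holds at every radius. It does not.

**Proposition 1.** *Let $s>6$ and $h(y)=y$. There is no constant $K$ for which projected gradient descent satisfies (1) for all admissible $f$ and all $r$.*

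*Proof.* Put $x^*=0$ at the center of the box. For $0<a<1/2$ let $f(x)=\varphi(\|x\|)$, where $\varphi(\rho)=c((\rho^2-a^2)^3+a^6)$. For small $c=c(d)>0$ we have $|\varphi'|,|\varphi''|\le1$ on $[0,\sqrt d]$, and $f$ is admissible with $P=f$.

A gradient step of size 1 sends radius $\rho$ to $\rho-\varphi'(\rho)$. This map is nondecreasing and fixes $a$. An active projection leaves the point at radius at least $1/2$. So a run that starts at radius $r\ge a$ keeps error at least $ca^6$. Letting $t\to\infty$ shows that (1) fails whenever $a\le r<(ca^6/K)^{1/s}$, and this range is nonempty for small $a$. □

**Windows.** In this example the bad radii lie between two powers of $a$. We show that all failures are of this kind. A *window* is an interval $[a^2,a]$ with $0<a<1$. Call a set $I\subset(0,1/2]$ *short* if $\rho_1\ge c\rho_2^{\,C}$ for all $\rho_1,\rho_2\in I$, with positive constants $c$ and $C$. Call a union of boundedly many short sets *thin*.

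Since $\rho_2\le1/2$, the factor $c$ can be absorbed into the exponent. A short set with supremum $a$ therefore lies in $[a^{C'},a]$ for a constant $C'$. Hence a thin set is covered by boundedly many windows.

From now on $f$ is admissible, and

$$\kappa=\frac1{256B^5},\qquad K_0=\frac{8dks}{\kappa}.$$

**Proposition 2.** *There is a thin set $E_1$ with the following property. If $\rho\in(0,1/2]\setminus E_1$, then*

$$\hat\sigma\ge\frac{\Phi}{4d\rho}\quad\text{at all points of }X_\rho\text{ where }\Phi\ge K_0\rho^s.\tag{5}$$

*Consequently, if $x\in\mathcal S_\rho$ and $f(x)\ge K_0\rho^s$, then*

$$\sigma(x)\ge\tfrac12\hat\sigma\big(x,F(x)-P(x)\big)\ge\frac{f(x)}{8d\rho}.\tag{6}$$

*Proof.* Let $E_1$ be the set of radii at which (5) fails. By (T1), choose a violating point $\theta(\rho)=(x(\rho),w(\rho))\in X_\rho$ for each of them. By (T2), $E_1$ consists of boundedly many points and open intervals on which every coordinate of $\theta$ is $C^1$ and monotone.

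Take $\rho_1<\rho_2$ in one such interval and put $z=\ln(\rho_2/\rho_1)$. By (4), almost everywhere,

$$|(\ln\Phi\circ\theta)'|\le\frac{\|x'\|}{4d\rho}+\frac{\|w'\|}{K_0\rho^s}.$$

If $g$ is $C^1$ and monotone with $|g(\rho)|\le\rho^\alpha$ and $\alpha\ge1$, integration by parts gives

$$\int_{\rho_1}^{\rho_2}\frac{|g'|}{\rho^\alpha}\,d\rho=\left|\Big[\frac g{\rho^{\alpha}}\Big]_{\rho_1}^{\rho_2}+\alpha\int_{\rho_1}^{\rho_2}\frac{g}{\rho^{\alpha+1}}\,d\rho\right|\le\alpha(2+z).$$

Apply this to the $d$ coordinates of $x$ with $\alpha=1$, and to the $k$ coordinates of $w$ with $\alpha=s$. Since $K_0\ge4ks$, the function $\ln\Phi\circ\theta$ changes by at most $1+z/2$. Therefore

$$\rho_2^s\le\Phi(\theta(\rho_2))\le e\sqrt{\rho_2/\rho_1}\cdot3\rho_1\le9\sqrt{\rho_1}.$$

So the interval is short, and $E_1$ is thin.

For (6), note that (5) and $K_0\ge8d$ give $\hat\sigma\ge2\rho^{s-1}$. Now apply (3). □

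**Proposition 3.** *There are an integer constant $M$ and a thin set $E\supset E_1$ with the following property. On every interval $U\subset(0,1/2]\setminus E$ there are strictly increasing functions*

$$K_0\rho^s=v_0(\rho)<v_1(\rho)<\dots<v_j(\rho),\qquad 0\le j<M,$$

*such that, for each $\rho\in U$:*

1. *$f\le v_j(\rho)$ on $\mathcal S_\rho$.*
2. *Each band $I=(v_{i-1}(\rho),v_i(\rho))$ carries a positive monotone function $m$ with*

$$\int_I\frac{dv}{m(v)}\le2\kappa\rho,\qquad \sigma(x)\ge\tfrac12m(f(x))\ \text{ whenever }x\in\mathcal S_\rho,\ f(x)\in I.$$

*Proof.* Let $V(\rho)=\max\{K_0\rho^s,\max_{X_\rho}\Phi\}$. For $K_0\rho^s<v<V(\rho)$, the set $\{\Phi=v\}\cap X_\rho$ is compact. It is nonempty because $X_\rho$ is connected and $\Phi(0,0)=0$. Let $m(\rho,v)$ be the minimum of $\hat\sigma$ on this set, and choose a minimizer $\theta(\rho,v)=(x,w)$ by (T1).

Apply (T3) to the graphs of $K_0\rho^s$ and $V$, and to the tame sets that record:

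- whether $m$ and $\theta$ are $C^1$ in $v$ near the given value;
- the signs of the $v$-derivatives of $m$ and of each coordinate of $\theta$;
- the integers $\lfloor d\,x_i/(\kappa\rho)\rfloor$ for $i=1,\dots,d$, which take boundedly many values.

Over each resulting interval of the $\rho$-axis we obtain functions $K_0\rho^s=v_0<\dots<v_j=V$, with $j$ less than a constant $M$. By (T2), we may subdivide boundedly often so that each $v_i$ is strictly increasing or nonincreasing.

Suppose some $v_i$ is nonincreasing on an interval. Then $i\ge1$, so $V=\max_{X_\rho}\Phi\le3\rho$ there. For $\rho_1<\rho_2$ in the interval,

$$\rho_2^s\le v_i(\rho_2)\le v_i(\rho_1)\le3\rho_1,$$

so the interval is short. Let $E$ consist of these intervals, all subdivision points, and $E_1$. Then $E$ is thin, and $U$ lies in a single interval on which all $v_i$ increase strictly. Claim 1 follows from (3).

Fix $\rho\in U$ and a band $I$. By (T2), $m$ and $\theta$ are $C^1$ in $v$ at some point of $I$, and hence by construction on all of $I$. Also $m$ and the coordinates of $\theta$ are monotone on $I$. Each coordinate of $x$ varies by at most $\kappa\rho/d$, and each coordinate of $w$ by at most $2\rho^s$.

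By (5), $m\ge K_0\rho^{s-1}/(4d)$. Since $\Phi(\theta(\rho,v))=v$, inequality (4) gives $1\le m\|x'\|+\|w'\|$. Dividing by $m$ and integrating,

$$\int_I\frac{dv}m\le\kappa\rho+2k\rho^s\cdot\frac{4d}{K_0\rho^{s-1}}\le2\kappa\rho.$$

The bound on $\sigma$ follows from (6) and the definition of $m$. □

We can now confine the descent. Put $A=(2B^2)^M$, and call $r$ *regular* if $[r,Ar]\subset(0,1/2]\setminus E$.

**Proposition 4.** *Let $r$ be regular and $R=Ar$. If a descent sequence has $\|x_0\|\le r$ and $f(x_\tau)>K_0R^s$, then $x_0,\dots,x_\tau\in\mathcal S_R$.*

*Proof.* Use the levels of Proposition 3 on $U=[r,R]$. For $n=0,\dots,M$ let $\rho_n=(2B^2)^nr$, and let $t_n$ be the first time at which $\|x_t\|>\rho_n$. Suppose for a contradiction that $t_M\le\tau$.

Fix $n\ge1$ and put $p=t_{n-1}\ge1$ and $q=t_n-1$. By (D3),

$$\|x_p\|\le B\rho_{n-1}=\frac{\rho_n}{2B},\qquad \|x_q\|>\frac{\rho_n}B.$$

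In particular $p\le q$ and $\|x_q-x_p\|>\rho_n/(2B)$. All of $x_0,\dots,x_q$ lie in $\mathcal S_{\rho_n}$, and their values lie in $(v_0(\rho_n),v_j(\rho_n)]$.

Lemma 2 in the appendix shows that a descent whose values stay in one band moves at most $\rho_n/(2B)$. So some $i(n)\in\{1,\dots,j\}$ satisfies

$$f(x_{t_n-1})\le v_{i(n)}(\rho_n)\le f(x_{t_{n-1}}).$$

The objective does not increase along the sequence, and the levels increase strictly with $\rho$. Hence, for $n<M$,

$$v_{i(n+1)}(\rho_{n+1})\le f(x_{t_n})\le f(x_{t_n-1})\le v_{i(n)}(\rho_n)<v_{i(n)}(\rho_{n+1}).$$

Thus $i(1)>i(2)>\dots>i(M)$. This is impossible, because $j<M$. □

**Theorem 1.** *There is a constant $K_1$ such that, for every admissible $f$, the following holds for all $r\in(0,1/2]$ outside a thin set. Every descent sequence with $\|x_0-x^*\|\le r$ satisfies*

$$f(x_t)-f^*\le K_1\left(r^s+\frac{r^2}t\right)\qquad\text{for all }t\ge1.$$

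*Proof.* Until the error falls to $K_0R^s$, Proposition 4 keeps the iterates in $\mathcal S_R$. There (6) bounds the slope from below, which forces the rate $R^2/t$. Appendix A.2 gives the details. □

**Theorem 2.** *There are constants $J$ and $K$ with the following property. For every admissible $f$ there are at most $J$ windows such that, for every $\varepsilon\in(0,1/2]$ outside them, every $\delta\in(0,1)$ and every descent method:*

1. *With probability at least $\varepsilon^{d/s}/K$, one run is $\varepsilon$-optimal after $t=\lceil K\varepsilon^{-(1-2/s)}\rceil$ steps.*
2. *With probability at least $1-\delta$, the best of*
$$n=\left\lceil K\varepsilon^{-d/s}\ln(1/\delta)\right\rceil$$
*such runs is $\varepsilon$-optimal. The same holds for Algorithm 1 with $W\ge nt$.*
3. *At any time at which the missing mass is less than $\varepsilon^{d/s}/K$, the best observed outcome is $\varepsilon$-optimal.*

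*Proof.* By Theorem 1, it suffices that one starting point falls within distance of order $\varepsilon^{1/s}$ of $x^*$. Appendix A.2 gives the details. □

Each window contains at most two of the accuracies $2^{-2^i}$. So on any admissible objective, the theorem applies to all but at most $2J$ of them.

Part 3 improves the error bound $O(c^{1/d})$ of Dick et al. (2014) to $O(c^{s/d})$ on admissible objectives, outside the windows. It is a deterministic implication, so it holds at any stopping time.

Finitely many windows cannot accumulate at zero, which gives a statement without exceptions.

**Corollary 1.** *For every admissible $f$, Theorem 2 applies to all $\varepsilon\le\varepsilon_0(f)$, for some $\varepsilon_0(f)>0$. The best outcome $f_n^*$ of $n$ runs satisfies*

$$\limsup_{n\to\infty}\;n^{s/d}\,\mathbb E[f_n^*-f^*]\le K^{s/d}\,\Gamma(1+s/d).$$

*If $F$ is $C^\infty$, the expected error decays faster than every power of $n$.*

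*Proof.* The error is at most $\sqrt d$. By part 1, its expectation is at most

$$\int_0^\infty\exp(-n\varepsilon^{d/s}/K)\,d\varepsilon+\sqrt d\,\exp(-n\varepsilon_0^{d/s}/K).$$

The integral equals $(K/n)^{s/d}\Gamma(1+s/d)$. If $F$ is $C^\infty$, this applies for every $s$ after normalization. □

## 4 Comparison with Lower Bounds

The classical minimax bound lets the hard objective change with $\varepsilon$. It therefore does not show that a theorem with exceptional windows is sharp. The next two results use a single objective, with $h(y)=y$.

### 4.1 Comparison Against Other Stopping Rules

**Proposition 5.** *There are an admissible $f$ and a constant $C$ such that, for every $\varepsilon>0$, projected gradient descent with step size 1 has an $\varepsilon$-optimal outcome with probability at most $C\varepsilon^{d/s}$. Any stopping rule that finds such an outcome with probability $1-\delta$ makes at least $(1-\delta)\varepsilon^{-d/s}/C$ restarts on average.*

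*Proof.* Center the box at $0$ and let $f(x)=\varphi(\|x\|)$, where $\varphi(\rho)=c\rho^s\exp(2s\sin\ln\rho)$. For small $c>0$, $f$ is admissible with $P=0$, and $|\varphi''|\le1$ on $(0,\sqrt d]$. The derivative

$$\varphi'(\rho)=s\varphi(\rho)(1+2\cos\ln\rho)/\rho$$

vanishes at the radii $\rho_j=\exp(2\pi/3-2\pi j)<1/2$, for $j\ge1$.

As in Proposition 1, a run that starts at radius at least $\rho_j$ never goes below that radius. Its error therefore stays at least $ce^{-2s}\rho_j^s$. Take the largest $j$ for which this exceeds $\varepsilon$. The success probability is then at most $(2\rho_j)^d\le C\varepsilon^{d/s}$. If there is no such $j$, the claim holds by enlarging $C$.

Finally, let $\tau$ be the number of restarts. The event $\{\tau\ge i\}$ is independent of run $i$, so a union bound gives $1-\delta\le C\varepsilon^{d/s}\sum_i\mathbb P(\tau\ge i)$. □

### 4.2 Comparison Against Other Algorithms

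The next proof is a nested version of the standard hidden-bump argument.

**Proposition 6.** *Let $s'>s$. Consider any randomized algorithm that evaluates $f$ and its derivatives at adaptively chosen points $y_1,y_2,\dots$. There is an admissible $f$ such that, almost surely, $\min_{i\le n}f(y_i)-f^*\ge n^{-s'/d}$ for infinitely many $n$.*

*Proof.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $(-\frac12,\frac12)^d$, and equal to 1 on $[-\frac14,\frac14]^d$. Put $b_0=1$, $b_j=4^{-j!}$ for $j\ge1$, and $Q_0=\mathcal S$. Given a cube $Q_j$ of side $b_j$ and center $z_j$, tile the concentric cube of side $b_j/2$ by $m_j=(b_j/(2b_{j+1}))^d$ equal cubes. Choose $Q_{j+1}$ uniformly among them. Define

$$f(x)=-c\sum_{j\ge1}b_j^s\,\psi\big((x-z_j)/b_j\big).$$

The common point $x^*$ of the cubes is a global minimizer. At each $x$, at most one term has a nonzero gradient. Moreover $\nabla\psi$ vanishes to infinite order on $[-\frac14,\frac14]^d$. So for small $c>0$, (2) holds with $P$ constant.

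Let $n_j=\lfloor m_j/j^2\rfloor$, and run the algorithm on the sum of the first $j$ terms. Its first $n_j$ queries meet the interior of $Q_{j+1}$ with probability at most $1/j^2$. If they miss it, the run on $f$ makes the same queries, and each has error at least $cb_{j+1}^s$.

By the Borel–Cantelli lemma, they almost surely miss for all large $j$. Since $b_{j+1}=n_j^{-1/d-o(1)}$, the claim holds almost surely for the random $f$. Fubini's theorem gives a fixed $f$. □

So the number of restarts in Theorem 2 has the exponent that every algorithm must pay in evaluations. Counting all descent steps, Algorithm 1 pays a further factor of order $\varepsilon^{-(1-2/s)}\ln(1/\varepsilon)$, whose exponent is below 1 in every dimension.

## 5 Conclusion

Independent restarts of an ordinary descent method exploit every order of smoothness. On each admissible objective, $O(\varepsilon^{-d/s})$ restarts are enough at all accuracies outside boundedly many windows, and the exponent is optimal.

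The result determines a rate and does not give a numerical budget. The constants come from a cell decomposition and may be very large, and the positions of the windows depend on the unknown objective. It remains open to find good constants, and to decide whether the extra factor in the number of descent steps can be avoided.

## A Appendix

### A.1 Examples of Descent Methods

The verifications in this section are standard. Write $\Delta_t=x_{t+1}-x_t$, and let $H_t$ be symmetric matrices with eigenvalues in a fixed interval $[\mu_0,\mu_1]\subset(0,\infty)$.

**Lemma 1.** *In each case below, a sequence that satisfies (D1) is a descent sequence, for a larger $B$ that depends only on the original $B$ and on $\beta,\mu_0,\mu_1$. If $H_t\succeq\beta I$, then (D1) holds with $B=2/\beta$.*

*(a) The objective is $f=f_0+\psi$, where $\nabla f_0$ is $\beta$-Lipschitz and $\psi$ is convex, Lipschitz and tame. Here $F(x)=(f_0(x),x)$, and*

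$$x_{t+1}=\arg\min_{y\in\mathcal S}\ \langle\nabla f_0(x_t),y-x_t\rangle+\psi(y)+\tfrac12(y-x_t)^\top H_t(y-x_t).$$

*(b) The objective is $f=\min_iF_i$, each $\nabla F_i$ is $\beta$-Lipschitz, and $x^*$ is an interior point. The iterates $x_{t+1}=x_t-H_t^{-1}\nabla F_i(x_t)$, with $i$ active at $x_t$, stay in $\mathcal S$.*

*Proof.* (a) The optimality condition is

$$-\nabla f_0(x_t)-H_t\Delta_t\in\partial\psi(x_{t+1})+N(x_{t+1}).$$

Hence $\sigma(x_{t+1})\le(\beta+\mu_1)\ell_t$, which is (D2). We also have $-\nabla f_0(x^*)\in\partial\psi(x^*)+N(x^*)$. Monotonicity of $\partial\psi+N$ gives

$$\mu_0\|x_{t+1}-x^*\|^2\le(\beta+\mu_1)\|x_t-x^*\|\,\|x_{t+1}-x^*\|,$$

which is (D3).

(b) Here $\sigma(x_t)\le\|\nabla F_i(x_t)\|\le\mu_1\ell_t$, which gives (D2). A piece that is active at $x^*$ is minimal there, so $f(x)-f^*\le\frac\beta2\|x-x^*\|^2$. Then (D1) gives $\ell_t\le\sqrt{B\beta/2}\,\|x_t-x^*\|$, and (D3) follows.

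In both cases $f(x_{t+1})\le f(x_t)-\Delta_t^\top H_t\Delta_t+\frac\beta2\ell_t^2$, which proves the claim about (D1). □

Case (a) includes projected and proximal gradient descent. It also includes Newton or quasi-Newton steps with bounded eigenvalues and a sufficient decrease test. Lloyd's algorithm has the form (b) (Bottou and Bengio, 1995).

**Momentum.** Let $\nabla f$ be $\beta$-Lipschitz. Let $x_{t+1}$ be the projection of $x_t-\gamma\nabla f(x_t)+\mu\Delta_{t-1}$ onto $\mathcal S$, where $x_{-1}=x_0$, $0\le\mu<1$ and $0<\gamma<2(1-\mu)/\beta$. As in Ochs et al. (2014),

$$f(x_{t+1})+c_1\|\Delta_t\|^2\le f(x_t)+c_0\|\Delta_{t-1}\|^2,\qquad c_0=\frac{\mu}{2\gamma}<c_1=\frac1\gamma-\frac\beta2-\frac\mu{2\gamma}.$$

For $c_0<c<c_1$, the pairs $(x_t,x_{t-1})$ therefore satisfy (D1) for $f(x)+c\|x-y\|^2$ on $\mathcal S\times\mathcal S$. The optimality condition of the projection gives (D2). The update is Lipschitz and fixes $(x^*,x^*)$, which gives (D3). The pairs start at distance $\sqrt2\|x_0-x^*\|$ from that point, so Theorems 1 and 2 hold for this method with the same exponents.

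### A.2 Proofs and Lemmas

**Lemma 2.** *Let $\rho$, $I$ and $m$ be as in Proposition 3, and let $1\le p\le q$. Suppose a descent sequence has $x_{p-1},\dots,x_q\in\mathcal S_\rho$ and $f(x_p),\dots,f(x_q)\in I$. Then $\|x_q-x_p\|\le\rho/(2B)$.*

*Proof.* For $p\le t<q$ put

$$u_t=\int_{f(x_{t+1})}^{f(x_t)}\frac{dv}{m(v)},\qquad \lambda_t=\ell_{t-1}+\ell_t+\ell_{t+1}.$$

Since $m$ is monotone, its maximum on the range of integration is attained at an endpoint. By Proposition 3 and (D2), this maximum is at most $2\max\{\sigma(x_t),\sigma(x_{t+1})\}\le2B\lambda_t$. Hence (D1) gives $\ell_t^2\le2B^2\lambda_tu_t$. By the inequality of arithmetic and geometric means,

$$\ell_t\le\frac{\lambda_t}{32B^2}+16B^4u_t.$$

Let $\Lambda=\sum_{t=p}^{q-1}\ell_t$. We have $\ell_{p-1}\le2\rho$, and (D3) gives $\ell_q\le(B+1)\rho$. So $\sum_t\lambda_t\le3\Lambda+4B\rho$. The ranges of integration do not overlap, so $\sum_tu_t\le2\kappa\rho$. Summing over $t$,

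$$\Lambda\le\frac\Lambda2+\frac{\rho}{8B}+32B^4\kappa\rho=\frac\Lambda2+\frac\rho{4B}.$$

Thus $\|x_q-x_p\|\le\Lambda\le\rho/(2B)$. □

**Proof of Theorem 1**

*Proof.* We first check that the radii that are not regular form a thin set. The interval $(1/(2A),1/2]$ is short. If $[r_1,Ar_1]$ and $[r_2,Ar_2]$ meet the same short set, at $\rho_1$ and $\rho_2$ respectively, then $r_1\ge\rho_1/A\ge c\rho_2^C/A\ge cr_2^C/A$. So each short piece of $E$ excludes a short set of radii.

Now let $r$ be regular, $R=Ar$, and $e_u=f(x_u)-f^*$. Fix $t\ge1$ and suppose that $e_t>K_0R^s$. By Proposition 4, $x_0,\dots,x_t\in\mathcal S_R$. By (6) and (D2),

$$e_u\le8dBR\,(\ell_{u-1}+\ell_u)\qquad(1\le u\le t).$$

Put $D=128d^2B^3R^2$. Since $\ell_0+\ell_1\le2R+(B+1)R\le4BR$, we get $e_1\le D$, and hence $e_u\le D$ for all $u\ge1$. Squaring the display and using (D1) gives

$$e_{u+1}^2\le e_u^2\le D\,(e_{u-1}-e_{u+1}).$$

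For $2\le u<t$ it follows that

$$\frac1{e_{u+1}}-\frac1{e_{u-1}}\ge\frac1{D+e_{u+1}}\ge\frac1{2D}.$$

Induction in steps of two, starting from $e_1,e_2\le D$, yields $e_t\le4D/t$.

In all cases, then, $e_t\le\max\{K_0A^sr^s,\ 512d^2B^3A^2r^2/t\}$. This proves the theorem. □

**Proof of Theorem 2**

*Proof.* We may assume $K_1\ge2^s$. Put $r=(\varepsilon/(2K_1))^{1/s}\le1/2$. This change of variables preserves short sets. So $r$ avoids the exceptional set of Theorem 1 for all $\varepsilon$ outside a bounded number $J$ of windows.

For such $\varepsilon$, every run that starts in $\mathcal S_r$ has error at most $2K_1r^s=\varepsilon$ once

$$t\ge r^{2-s}=(2K_1/\varepsilon)^{1-2/s}.$$

The set $\mathcal S_r$ contains a cube of side $r/\sqrt d$ with a corner at $x^*$, so it has probability at least $(r/\sqrt d)^d$. This proves part 1 with

$$K=\max\{2K_1,\ d^{d/2}(2K_1)^{d/s}\}.$$

For part 2, all $n$ runs fail with probability at most $\exp(-n\varepsilon^{d/s}/K)\le\delta$. If $W\ge nt$, each of the first $n$ runs of Algorithm 1 has at least $t$ steps.

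For part 3, suppose that no observed outcome is $\varepsilon$-optimal. Then every $\varepsilon$-optimal outcome is unobserved, so by part 1 the missing mass is at least $\varepsilon^{d/s}/K$. □
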